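# Sharp Extension of Robust Policies for the Multi-Item Feature-Based Newsvendor

Claude

*Autonomous unpublished manuscript*

We consider Wasserstein distributionally robust optimization over all policies that map features to decisions. Zhang, Yang and Gao showed that, for a scalar decision and Wasserstein order one, this problem can be solved on the observed features and then extended without loss. We determine what this two-step method achieves for convex costs with $m$-dimensional decisions and every order $p\in[1,\infty)$. Every in-sample policy has an extension, defined by linear inequalities, whose worst-case cost at radius $\rho$ is at most the in-sample worst-case cost at radius $\kappa\rho$. The best constant over all norms is $\kappa=2(m/(m+1))^{1/p}$, which equals one when $m=p=1$. We also find the best Euclidean constant for all $m$ and $p$. The in-sample problem thus approximates the optimal value within a factor $2^p$, and we prove that any smaller constant factor is NP-hard to achieve for the multi-item newsvendor. For piecewise affine costs, adding finitely many explicit feature values makes the method exact. For a single item, this gives a convex program of polynomial size and a max–min formula for an optimal policy, for every $p$.

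*Key words:* contextual decision-making, multi-item newsvendor, Wasserstein distance, policy extension, hardness of approximation

## 1. Introduction

A retailer who observes features such as location, season and weather before ordering needs a rule that turns them into order quantities (Ban and Rudin 2019). Data cover only finitely many feature values, so the rule must also say what to do at the others.

Zhang, Yang and Gao (2024), henceforth ZYG, minimize the worst-case expected cost over a Wasserstein ball among all measurable rules. Their Theorem 1 solves this problem in two steps. The first step restricts both the policy and the adversary to the observed features. The second extends the solution by an interpolation that they call the Shapley policy.

That theorem requires a scalar decision and the Wasserstein distance of order one, and ZYG leave the other cases open in their Section 3.2. These cases include ordering several products. Even when the cost is a sum over products, the robust problem does not split, because one perturbation of the features affects all orders together. This raises the question: *How much does the two-step method lose for vector decisions and higher Wasserstein orders, and can an efficient method lose less?*

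We give three answers.

(I) For every convex cost, the loss is at most an enlargement of the radius by a constant factor. We identify the best factor for each configuration of features. We then compute its largest value, both over all norms and for the Euclidean norm (Theorem 1). The factor is one in the setting of ZYG.

(II) For piecewise affine costs, the loss disappears after finitely many explicit points are added to the observed features (Theorem 2). This solves the single-item model of ZYG for every order $p$, with no restriction on the ratio of holding to backorder cost.

(III) For general norms and arbitrarily many items, the approximation factor $2^p$ of the in-sample value is the best possible in polynomial time, unless P = NP (Theorem 3).

### 1.1. Related Literature

*On non-parametric robust policies.* The closest works are ZYG and Yang et al. (2026). The latter obtain optimal rules under causal transport, again for a scalar decision. We borrow two ideas from these papers: moving adversarial mass back to observed features (ZYG, Section 3.2.1), and choosing the decision from an intersection of sets indexed by the observations. Zhang and Wang (2026) treat vector decisions with parametric rules.

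*On adversarial classification.* García Trillos et al. (2023) and García Trillos and García Trillos (2025) derive exact dual and barycentric formulations of robust classification over all measurable classifiers. Weighted centers of tuples of observations appear in their dual constraints, and Theorem 2 uses the same principle. Our main question, the loss from using only observed features, is different.

*On medians and barycenters.* Restricting a median to the data points loses at most a factor 2 in any metric, and $\sqrt2$ in Euclidean space (Fekete and Meijer 2000; see also Dumitrescu et al. 2008). We need sharp weighted versions for $m+1$ points and all powers. Our calculation for general norms resembles one used in metric voting (Kempe 2020). Restricted supports are used to approximate Wasserstein barycenters by Borgwardt (2022) and Wang and Xie (2025). Our reductions adapt graph embeddings from clustering (Cohen-Addad et al. 2021) and from barycenters (Altschuler and Boix-Adserà 2022).

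Section 2 states the model and the results. Section 3 proves the extension theorems, Section 4 discusses computation, and Section 5 concludes. The appendices contain the remaining proofs.

## 2. Model Setup and Main Results

### 2.1. Policy Optimization with Several Items

Features lie in a closed set $\mathcal X\subset(\mathbb R^d,\|\cdot\|)$. Decisions lie in a nonempty closed convex set $\mathcal Y\subset\mathbb R^m$, and demands lie in a closed subset $\mathcal Z$ of a Euclidean space. The cost $\Psi:\mathcal Y\times\mathcal Z\to[0,\infty)$ is Borel and convex in its first argument.

The main example is the *$m$-item newsvendor*, where $\mathcal Y=\mathcal Z=\mathbb R^m_+$ and
$$\Psi(y,z)=\sum_{l=1}^m \big[h_l(y_l-z_l)_++b_l(z_l-y_l)_+\big],\qquad h_l,b_l>0 .$$
Other choices of $\mathcal Y$ express budget or capacity constraints.

The data consist of $n$ pairs $(\widehat x_k,\widehat z_{ki})$, with $k\in[K]$ and $i\in[n_k]$, where the $\widehat x_k$ are distinct. Let $\widehat{\mathbb P}$ be their empirical distribution and let $\widehat{\mathcal X}=\{\widehat x_1,\dots,\widehat x_K\}$. We write $\Delta(S)$ for the probability vectors on a finite set $S$.

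### 2.2. Distributionally Robust Formulation

Fix $p\in[1,\infty)$ and define
$$\mathcal W_p(\mathbb P,\widehat{\mathbb P})^p=\min\ \mathbb E\big[\|X-\widehat X\|^p+\|Z-\widehat Z\|_p^p\big],$$
where the minimum is over couplings of $(X,Z)\sim\mathbb P$ and $(\widehat X,\widehat Z)\sim\widehat{\mathbb P}$. For a closed set $A$ with $\widehat{\mathcal X}\subset A\subset\mathcal X$ and a Borel policy $f:A\to\mathcal Y$, put
$$V_A(f,\rho)=\sup\big\{\mathbb E_{\mathbb P}\Psi(f(X),Z):\ \mathbb P(A\times\mathcal Z)=1,\ \mathcal W_p(\mathbb P,\widehat{\mathbb P})\le\rho\big\},\qquad v_A(\rho)=\inf_f V_A(f,\rho).$$

We omit the subscript when $A=\mathcal X$, so $v(\rho)$ is the value of the full robust problem. A finite $A$ is called an *anchor set*, and $A=\widehat{\mathcal X}$ gives the in-sample problem. Restricting policies shows that $v_A(\rho)\le v(\rho)$. At radius zero, both values equal the optimal empirical cost $v(0)$.

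Write $D_k(x)=\|x-\widehat x_k\|^p$ and $F_\mu(x)=\sum_k\mu_kD_k(x)$. For an anchor set $A$, let $\kappa_m(A)$ be the least $\kappa\ge1$ such that
$$\min_{a\in A}F_\mu(a)\le\kappa^pF_\mu(x)\quad\text{for all }x\in\mathcal X\text{ and all }\mu\in\Delta([K])\text{ with }|\operatorname{supp}\mu|\le m+1. \tag{1}$$

### 2.3. Main Results

**Theorem 1.** *Let $A$ be an anchor set and let $\kappa=\kappa_m(A)$.*

(I) *[Extension] Every $\widehat f:A\to\mathcal Y$ has a Borel extension $f:\mathcal X\to\mathcal Y$, which does not depend on $\Psi$ or $\rho$, such that*
$$V(f,\rho)\le V_A(\widehat f,\kappa\rho)\qquad\text{for all }\rho\ge0. \tag{2}$$
*Consequently, $v_A(\rho)\le v(\rho)\le v_A(\kappa\rho)\le\kappa^pv_A(\rho)$. If $\widehat f$ attains $v_A(\rho)$, then*
$$V(f,\rho)-v(0)\le\kappa^p\big(v(\rho)-v(0)\big). \tag{3}$$

(II) *[Sharpness] For every $\kappa'\in[1,\kappa)$, there are an $m$-item newsvendor cost, data with features in $\widehat{\mathcal X}$, and a radius $\rho>0$ such that $v(\rho)>v_A(\kappa'\rho)$. Thus no extension rule achieves (2) with $\kappa'$.*

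(III) *[In-sample constants] The constant $\kappa_m(\widehat{\mathcal X})$ obeys the following bounds. Each is attained by at most $m+1$ features in $\mathbb R^{m+1}$, the first with the $\ell_1$ norm.*

| Feature norm | Order | Sharp bound on $\kappa_m(\widehat{\mathcal X})$ |
|---|---|---|
| arbitrary | $p\ge1$ | $2\left(\frac m{m+1}\right)^{1/p}$ |
| Euclidean | $1\le p\le2$ | $\sqrt2\left(\frac m{m+1}\right)^{1/p-1/2}$ |
| Euclidean | $p\ge2$ | $2^{1-1/p}$ |

When $m=p=1$, the constant is one, and the extension of an optimal in-sample policy is optimal, as in ZYG. For Euclidean features and $p=1$, the constant is $2/\sqrt3\approx1.155$ for two items and is below $\sqrt2$ for any number of items. None of the bounds depends on $n$ or $d$.

**Corollary 1.** *Let $\mathcal X=\mathbb R^d$ with any norm. The identity $v=v_{\widehat{\mathcal X}}$ holds for all data and all convex costs if and only if $p=1$ and $\min\{m,d\}=1$. In every other case it fails for some $m$-item newsvendor.*

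Exactness can be restored by adding anchors. Suppose that, for disjoint finite index sets $J$ and $J'$ and continuous functions $\psi_j$,
$$\Psi(y,z)=\max_{j\in J}\{g_j^\top y+\psi_j(z)\},\qquad \mathcal Y=\{y:\ g_j^\top y\le c_j\ \text{ for } j\in J'\}. \tag{4}$$
The $m$-item newsvendor has this form with $|J|=2^m$ and $|J'|=m$.

A *circuit* is a vector $\theta\in\Delta(J\cup J')$ that satisfies $\sum_j\theta_jg_j=0$ and has inclusion-minimal support among such vectors. A circuit is determined by its support, which has at most $m+1$ elements. For each circuit $\theta$ and each map $\sigma:J\cap\operatorname{supp}\theta\to[K]$, choose
$$a(\theta,\sigma)\in\arg\min_{x\in\mathcal X}\sum_{j\in J\cap\operatorname{supp}\theta}\theta_jD_{\sigma(j)}(x).$$
Let $A^*$ consist of these points and $\widehat{\mathcal X}$. It has at most $K+((|J|+|J'|)K)^{m+1}$ elements and does not depend on the demands or the radius.

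**Theorem 2.** *Assume (4) and let $\rho>0$. Every $\widehat f:A^*\to\mathcal Y$ has a Borel extension $f$ with $V(f,\rho)=V_{A^*}(\widehat f,\rho)$. In particular, $v(\rho)=v_{A^*}(\rho)$, and optimal policies on $A^*$ extend to optimal policies on $\mathcal X$.*

The size of $A^*$ is polynomial for fixed $m$. When $m$ grows, the problem becomes hard.

**Theorem 3.** *Consider the $m$-item newsvendor on $\mathcal X=\mathbb R^d$, with rational data and with $m,d,n$ part of the input.*

(I) *Fix $p\ge1$ and $1\le c<2^p$. For the $\ell_\infty$ norm, it is NP-hard to compute a number in $[v(\rho),c\,v(\rho)]$.*

(II) *For the Euclidean norm and $p=1$, there is no fully polynomial approximation scheme for $v(\rho)$ unless P = NP.*

By Theorem 1, the number $2^pv_{\widehat{\mathcal X}}(\rho)$ always lies in $[v(\rho),2^pv(\rho)]$. The in-sample problem therefore meets the threshold in Theorem 3(I).

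## 3. Proof of Main Results

This section proves Theorem 1(I)–(II) and Theorem 2. Appendix A proves Theorem 1(III) and Corollary 1, and Appendix B proves Theorem 3.

We use one selection fact several times. Suppose that $B$ is a fixed matrix, $\beta$ is continuous, and $\{u:Bu\le\beta(x)\}$ is nonempty for every $x$. Then its point of least Euclidean norm is a Borel function of $x$. Indeed, that point is the least-norm solution of its active equations. It is therefore the shortest feasible vector among finitely many linear functions of $\beta(x)$.

### 3.1. The Extension and Its Guarantee

At a new feature $x$, we seek a decision that can be written as an average of anchor decisions in $K$ ways. The $k$th representation must be cheap to reach from $\widehat x_k$.

**Lemma 1 (Extension).** *Let $\kappa\ge\kappa_m(A)$ and $\widehat f:A\to\mathcal Y$. For every $x\in\mathcal X$, the following linear system in $(y,w_1,\dots,w_K)$ is feasible:*
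$$w_k\in\Delta(A),\qquad y=\sum_{a\in A}w_{ka}\widehat f(a),\qquad\sum_{a\in A}w_{ka}D_k(a)\le\kappa^pD_k(x),\qquad k\in[K]. \tag{E}$$
*It has a solution that is Borel in $x$ and satisfies $y=\widehat f(x)$ whenever $x\in A$.*

*Proof.* Let $C_k\subset\mathbb R^m$ be the set of $y$ for which the $k$th group of constraints is feasible. This set is compact and convex. For nonempty $I\subset[K]$ with $|I|\le m+1$, the minimax theorem and (1) give
$$\min_{w\in\Delta(A)}\max_{k\in I}\Big\{\sum_aw_aD_k(a)-\kappa^pD_k(x)\Big\}=\max_{\mu\in\Delta(I)}\Big\{\min_{a\in A}F_\mu(a)-\kappa^pF_\mu(x)\Big\}\le0 .$$
For a minimizing $w$, the point $\sum_aw_a\widehat f(a)$ belongs to $C_k$ for every $k\in I$. By Helly's theorem, all $K$ sets have a common point, so (E) is feasible.

For $x\notin A$, select the least-norm solution. For $x\in A$, let every $w_k$ be the point mass at $x$. ∎

*Proof of Theorem 1(I).* Let $f(x)$ and $w_k(x)$ be the solution from Lemma 1. Take $\mathbb P$ within distance $\rho$ of $\widehat{\mathbb P}$, with an optimal coupling $(X,Z,\widehat X,\widehat Z)$. Conditionally on these variables, and on the event $\widehat X=\widehat x_k$, draw $X'\in A$ with law $w_k(X)$. By (E),
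$$\mathbb E\|X'-\widehat X\|^p\le\kappa^p\,\mathbb E\|X-\widehat X\|^p,\qquad \mathbb E\big[\widehat f(X')\mid X,Z,\widehat X,\widehat Z\big]=f(X).$$
Since $\kappa\ge1$, the law of $(X',Z)$ is within distance $\kappa\rho$ of $\widehat{\mathbb P}$. Jensen's inequality gives
$$\mathbb E\Psi(f(X),Z)\le\mathbb E\Psi(\widehat f(X'),Z)\le V_A(\widehat f,\kappa\rho),$$
which proves (2).

Next, if $\mathbb Q$ is within distance $\kappa\rho$ of $\widehat{\mathbb P}$, then $\kappa^{-p}\mathbb Q+(1-\kappa^{-p})\widehat{\mathbb P}$ is within distance $\rho$. The empirical cost of $\widehat f$ is at least $v(0)$, so
$$V_A(\widehat f,\kappa\rho)-v(0)\le\kappa^p\big(V_A(\widehat f,\rho)-v(0)\big).$$
Together with (2), $v_A\le v$ and $v(0)\ge0$, this gives the remaining claims. ∎

**Remark 1.** For $m=p=1$ and $A=\widehat{\mathcal X}$, the Shapley policy solves (E) with $\kappa=1$. To see this, put $r_k=\|x-\widehat x_k\|$. The weighted average
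$$\frac{r_k\widehat f(\widehat x_j)+r_j\widehat f(\widehat x_k)}{r_j+r_k}$$
belongs to $C_k$, by the triangle inequality. For each $k$, the saddle value of ZYG lies between the minimum and the maximum of these averages over $j$, so it also belongs to $C_k$.

**Remark 2.** Causal transport (Yang et al. 2026) requires $X$ to be independent of $\widehat Z$ given $\widehat X$. The law used to draw $X'$ depends only on $(X,\widehat X)$, so the construction preserves this property. Hence (2) also holds for causal transport balls.

### 3.2. Sharpness

*Proof of Theorem 1(II).* Since $\kappa'<\kappa_m(A)$, there are $x$ and $\mu$ as in (1) with
$$\eta:=\min_{a\in A}F_\mu(a)-(\kappa')^pF_\mu(x)>0 .$$
By continuity, we may take $\mu$ rational. Relabel its support as $\{0,\dots,s\}$. Then $s\le m$, and $s\ge1$ because $A\supset\widehat{\mathcal X}$. Put $\rho^p=F_\mu(x)>0$.

Let $e_0=0$, let $e_1,\dots,e_m$ be the coordinate vectors, and let $M>0$. Take
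$$\widehat{\mathbb P}=\sum_{k=0}^s\mu_k\,\delta_{(\widehat x_k,Me_k)},\qquad h_l=\mu_l,\quad b_l=1-\mu_l\quad(1\le l\le s).$$
The remaining items have $h_l=b_l=1$. For an order $y\in[0,M]^s\times\{0\}^{m-s}$, with the convention $y_0=0$,
$$\Psi(y,Me_k)=\sum_{l=1}^s\mu_ly_l-y_k+(1-\mu_k)M\,\mathbf 1\{k\ge1\}. \tag{5}$$
The $\mu$-average of (5) equals $MG$, where $G=\sum_{l=1}^s\mu_l(1-\mu_l)$. Orders outside this box cost no less. The adversary can move all features to $x$ within radius $\rho$, so $v(\rho)\ge MG$.

Now define an anchor policy by
$$\widehat f_l(a)=M\Big(\tfrac12+\varepsilon\big(D_0(a)-D_l(a)\big)\Big)\quad(l\le s),\qquad \widehat f_l(a)=0\quad(l>s).$$
Choose $\varepsilon>0$, independently of $M$, so that all these orders lie in $[0,M]$. Substitution in (5) gives
$$\Psi(\widehat f(a),Me_k)=M\Big(G_k+\varepsilon\big(D_k(a)-F_\mu(a)\big)\Big),$$
where $MG_k$ is the cost at $\varepsilon=0$ and $\sum_k\mu_kG_k=G$.

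The cost is 1-Lipschitz in the demand for the $\ell_1$ norm. Integrating over any coupling of cost at most $(\kappa'\rho)^p$ therefore yields
$$V_A(\widehat f,\kappa'\rho)\le M\Big(G+\varepsilon\big((\kappa'\rho)^p-\min_AF_\mu\big)\Big)+m\kappa'\rho=MG-M\varepsilon\eta+m\kappa'\rho .$$
This is less than $MG$ when $M$ is large. ∎

### 3.3. Exact Anchors

We use the following form of Wasserstein duality (Blanchet and Murthy 2019, Theorem 1). If $A$ is finite, $\Psi$ is continuous and $\rho>0$, then
$$V_A(\widehat f,\rho)=\min_{\lambda\ge0}\Big\{\lambda\rho^p+\frac1n\sum_{k,i}\ \sup_{a\in A,\,z\in\mathcal Z}\big[\Psi(\widehat f(a),z)-\lambda D_k(a)-\lambda\|z-\widehat z_{ki}\|_p^p\big]\Big\}. \tag{6}$$
For $A=\mathcal X$, any Borel policy and any $\lambda\ge0$, the expression in braces is still an upper bound on the worst-case cost. This follows by integrating over a coupling.

*Proof of Theorem 2.* Every extension satisfies $V(f,\rho)\ge V_{A^*}(\widehat f,\rho)$, so we may assume that the right side is finite. Let $\lambda$ attain (6) for $A^*$. For $j\in J$, define
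$$t_{jk}=\max_{a\in A^*}\{g_j^\top\widehat f(a)-\lambda D_k(a)\},\qquad\beta_j(x)=\min_k\{t_{jk}+\lambda D_k(x)\}.$$
For $j\in J'$, put $\beta_j(x)=c_j$. Consider the system
$$g_j^\top y\le\beta_j(x),\qquad j\in J\cup J'. \tag{7}$$
If $x\in A^*$, it is solved by $\widehat f(x)$. We claim that it is feasible for every $x$.

The circuits generate the cone $\{\theta\ge0:\sum_j\theta_jg_j=0\}$. By Farkas' lemma, it suffices to prove $\sum_j\theta_j\beta_j(x)\ge0$ for each circuit $\theta$. Let $\sigma(j)$ attain the minimum defining $\beta_j(x)$, and put $a=a(\theta,\sigma)$. The minimizing property of $a$ gives
$$\sum_j\theta_j\beta_j(x)\ \ge\sum_{j\in J\cap\operatorname{supp}\theta}\theta_j\big(t_{j\sigma(j)}+\lambda D_{\sigma(j)}(a)\big)+\sum_{j\in J'}\theta_jc_j\ \ge\ \sum_j\theta_jg_j^\top\widehat f(a)=0 .$$
This proves the claim.

Let $f$ be any Borel solution of (7). It can be chosen to extend $\widehat f$. For all $x,z,k$,
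$$\Psi(f(x),z)-\lambda D_k(x)\le\max_{j\in J}\{t_{jk}+\psi_j(z)\}=\max_{a\in A^*}\{\Psi(\widehat f(a),z)-\lambda D_k(a)\}.$$
Hence the dual upper bound on $V(f,\rho)$ at $\lambda$ is at most $V_{A^*}(\widehat f,\rho)$. ∎

## 4. Discussions

### 4.1. Convex Programming Reformulation

Let $\omega(\lambda;c,U)=\sup_{0\le t\le U}(ct-\lambda t^p)$, a convex function of $\lambda$. For the $m$-item newsvendor, the supremum over $z$ in (6) separates across items. Thus $v_A(\rho)$ is the value of
$$\begin{aligned}\min_{\lambda\ge0,\ y_a\ge0,\ s}\quad&\lambda\rho^p+\frac1n\sum_{k,i}s_{ki}\\ \text{s.t.}\quad&\sum_{l}\max\big\{h_l(y_{al}-\widehat z_{kil})+\omega(\lambda;h_l,\widehat z_{kil}),\ b_l(\widehat z_{kil}-y_{al})+\omega(\lambda;b_l,\infty)\big\}\\&\hspace{8em}\le s_{ki}+\lambda D_k(a)\qquad\text{for all }k,i\text{ and }a\in A.\end{aligned}\tag{8}$$
This convex program has $m|A|+n+1$ variables and $n|A|$ constraints besides nonnegativity.

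For $p=1$ it is a linear program. In that case $\omega(\lambda;c,U)=U(c-\lambda)_+$ for finite $U$, while $\omega(\lambda;c,\infty)$ imposes $\lambda\ge c$ and then vanishes.

### 4.2. The Single-Item Policy for Every Order

**Proposition 1.** *Consider the single-item newsvendor with convex $\mathcal X$, $p>1$ and $\rho>0$. Put*
$$t=\frac{h^{1/(p-1)}}{h^{1/(p-1)}+b^{1/(p-1)}},\qquad A=\{(1-t)\widehat x_k+t\widehat x_j:\ j,k\in[K]\}.$$
*Then (8) has value $v(\rho)$. For any optimal solution $(\lambda,y,s)$ of (8), an optimal robust policy is*
$$f(x)=\Big(\max_{k\in[K]}\ \min_{a\in A}\Big\{y_a+\frac\lambda b\big(\|a-\widehat x_k\|^p-\|x-\widehat x_k\|^p\big)\Big\}\Big)_+ .$$
*For $p=1$, the same statements hold with $A=\widehat{\mathcal X}$.*

*Proof.* The slopes in (4) are $h$ and $-b$, and the constraint $y\ge0$ has slope $-1$. The circuits are proportional to $(b,h,0)$ and $(1,0,h)$. The second produces only observed features. The first requires a minimizer of $bD_k+hD_j$.

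By the triangle inequality, a minimizer lies on the segment from $\widehat x_k$ to $\widehat x_j$. Minimizing $bt^p+h(1-t)^p$ gives the stated $t$ for $p>1$ and an endpoint for $p=1$. So we may take $A^*=A$. The displayed $f(x)$ is the smallest solution of (7), and the proof of Theorem 2 applies to every Borel solution. ∎

### 4.3. Explicit Weights for Euclidean Features

For the Euclidean norm and $p\le2$, one weight vector serves every $m$ and every in-sample policy. Put $u_j=\widehat x_j-x$, and let $w\in\Delta([K])$ minimize
$$\sum_jw_j\|u_j\|^2+\|\bar u\|^2,\qquad\text{where }\bar u=\sum_jw_ju_j .$$
The first-order conditions give $\|u_k\|^2+2\bar u^\top u_k\ge\sum_jw_j\|u_j\|^2+2\|\bar u\|^2$ for every $k$. Therefore
$$\sum_jw_j\|\widehat x_j-\widehat x_k\|^2=\sum_jw_j\|u_j\|^2-2\bar u^\top u_k+\|u_k\|^2\le2\|u_k\|^2 .$$
By Jensen's inequality, the choice $w_1=\dots=w_K=w$ solves (E) with $A=\widehat{\mathcal X}$ and $\kappa=\sqrt2$.

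### 4.4. Reducing the Loss with More Anchors

The $\ell_\infty$ norm in Theorem 3(I) is exceptional among the $\ell_q$ norms. Appendix C proves the following statement.

**Proposition 2.** *Fix a rational $q\in[1,\infty)$ and $\varepsilon>0$, and let $\mathcal X=(\mathbb R^d,\ell_q)$. One can construct in polynomial time an anchor set $A$ with $\kappa_m(A)\le1+\varepsilon$ for all $m$ and $p$. Its size is bounded by a polynomial in $K$ that depends only on $q$ and $\varepsilon$.*

With these anchors, (3) holds with factor $(1+\varepsilon)^p$ for every convex cost, and (8) still has polynomial size.

## 5. Concluding Remarks

The two-step method of ZYG applies to all convex costs, decision dimensions and finite Wasserstein orders. Its price is an enlargement of the radius by a factor below two, which Theorem 1 determines exactly.

Our hardness results concern the optimal value, and hence any algorithm that reports a near-optimal bound on its worst-case cost. They do not settle the complexity of producing a good policy without such a bound. We have also not determined the sharp constants for $\ell_q$ norms in general, or studied out-of-sample performance numerically.

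## References

Adiprasito K, Bárány I, Mustafa NH, Terpai T (2020) Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry* 64(2):233–258.

Altschuler JM, Boix-Adserà E (2022) Wasserstein barycenters are NP-hard to compute. *SIAM Journal on Mathematics of Data Science* 4(1):179–203.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

Bădoiu M, Har-Peled S, Indyk P (2002) Approximate clustering via core-sets. *Proceedings of STOC*.

Ban GY, Rudin C (2019) The big data newsvendor: Practical insights from machine learning. *Operations Research* 67(1):90–108.

Blanchet J, Murthy K (2019) Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* 44(2):565–600.

Borgwardt S (2022) An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. *Operational Research* 22:1511–1551.

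Clarkson JA (1936) Uniformly convex spaces. *Transactions of the AMS* 40:396–414.

Cohen-Addad V, Karthik CS, Lee E (2021) On approximability of clustering problems without candidate centers. *Proceedings of SODA*. arXiv:2010.00087.

Dumitrescu A, Tóth CD, Xu G (2008) On stars and Steiner stars. II. arXiv:0806.4858.

Fekete SP, Meijer H (2000) On minimum stars and maximum matchings. *Discrete & Computational Geometry* 23:389–407.

García Trillos CA, García Trillos N (2025) Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969.

García Trillos N, Jacobs M, Kim J (2023) The multimarginal optimal transport formulation of adversarial multiclass classification. *Journal of Machine Learning Research* 24. arXiv:2204.12676.

Ivanov G (2024) No-dimensional Helly's theorem in uniformly convex Banach spaces. arXiv:2409.05744.

Kempe D (2020) Communication, distortion, and randomness in metric voting. *Proceedings of AAAI*.

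Wang J, Xie W (2025) Closing the gap: Efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.

Yang J, Zhang L, Chen N, Gao R, Hu M (2026) Decision making with side information: A causal transport robust approach. *Operations Research*. doi:10.1287/opre.2024.0997.

Zhang F, Wang J (2026) Contextual distributionally robust optimization with causal and continuous structure. arXiv:2601.11016.

Zhang L, Yang J, Gao R (2024) Optimal robust policy for feature-based newsvendor. *Management Science* 70(4):2315–2329.

## Appendix A: Proofs of Theorem 1(III) and Corollary 1

Fix $\mu$ with $N\le m+1$ positive entries, and write $F=F_\mu$. All indices below range over the support of $\mu$. The case $N=1$ is trivial, so assume $N\ge2$.

**Arbitrary norms.** Fix $x$ and put $t_k=D_k(x)$. Since $\|\widehat x_j-\widehat x_k\|^p\le2^{p-1}(t_j+t_k)$,
$$F(\widehat x_j)\le2^{p-1}\sum_{k\ne j}\mu_k(t_j+t_k)=2^{p-1}\big(F(x)+(1-2\mu_j)t_j\big).$$
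If some $\mu_j\ge1/2$, we are done, because $2^{p-1}\le2^pm/(m+1)$.

Otherwise $N\ge3$. Put $t_*=\min_j(1-2\mu_j)t_j$. The function $u/(1-2u)$ is convex on $[0,1/2)$, so
$$F(x)\ge t_*\sum_j\frac{\mu_j}{1-2\mu_j}\ge\frac{N}{N-2}\,t_* .$$
Hence $\min_jF(\widehat x_j)\le2^p(1-1/N)F(x)\le2^p\frac m{m+1}F(x)$.

Equality holds for the coordinate vectors of $(\mathbb R^{m+1},\ell_1)$, with uniform $\mu$ and $x=0$.

**Euclidean norm, $1\le p\le2$.** Translate so that $0$ minimizes $F$ on $\mathbb R^d$. It suffices to compare $\min_jF(\widehat x_j)$ with $F(0)$. We may assume that every $r_k=\|\widehat x_k\|$ is positive, since otherwise the ratio is one.

Rescale $\mu$ so that the numbers $\nu_k=\mu_kr_k^{p-2}$ sum to one. This does not change the ratio. Stationarity gives $\sum_k\nu_k\widehat x_k=0$. Put
$$S=F(0)=\sum_k\nu_kr_k^2,\qquad\alpha_k=\nu_kr_k^2/S .$$
Then $\sum_k\alpha_k=1$ and $\sum_k\nu_k\|\widehat x_j-\widehat x_k\|^2=S+r_j^2$. Hölder's inequality gives
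$$F(\widehat x_j)=\sum_{k\ne j}\big(\nu_k\|\widehat x_j-\widehat x_k\|^2\big)^{p/2}(\nu_kr_k^2)^{1-p/2}\le S\Big(1+\frac{\alpha_j}{\nu_j}\Big)^{p/2}(1-\alpha_j)^{1-p/2}. \tag{9}$$

Let $\gamma=2/p-1\in[0,1]$ and $u_j=(1-\alpha_j)/(1-1/N)\in(0,2)$. We claim that
$$(1+\alpha_j/\nu_j)\,u_j^\gamma\le2\quad\text{for some }j. \tag{10}$$
Suppose not. Then $\nu_j<\alpha_jH(u_j^\gamma)$ for every $j$, where $H(u)=u/(2-u)$. The function $H$ is increasing and convex on $[0,2)$, with $H(1)=1$. Therefore
$$H(u^\gamma)\le H(1-\gamma+\gamma u)\le1-\gamma+\gamma H(u).$$
Summing over $j$ gives
$$1<1-\gamma+\gamma\sum_j\alpha_jH(u_j).$$
With $c=1-2/N\ge0$,
$$\alpha_jH(u_j)=\frac{\alpha_j(1-\alpha_j)}{c+\alpha_j}=1+c-\alpha_j-\frac{c(1+c)}{c+\alpha_j}.$$
This expression is concave in $\alpha_j$ and equals $1/N$ at $\alpha_j=1/N$. Thus $\sum_j\alpha_jH(u_j)\le1$, a contradiction. This proves (10).

Combining (9) and (10), we obtain
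$$\min_jF(\widehat x_j)\le2^{p/2}(1-1/N)^{1-p/2}S\le2^{p/2}\Big(\frac m{m+1}\Big)^{1-p/2}S .$$

For equality, take the coordinate vectors of $\mathbb R^{m+1}$ with uniform weights. Then $F$ equals $2^{p/2}m/(m+1)$ at each of them and $(m/(m+1))^{p/2}$ at their centroid.

**Euclidean norm, $p\ge2$.** Let $U(a)=\|a\|^{p/2-1}a$. We use the standard inequality
$$\|a-a'\|^p\le2^{p-2}\|U(a)-U(a')\|^2 .$$
To verify it, fix the norms $r$ and $r'$ of $a$ and $a'$. The left side is convex in $a^\top a'$ and the right side is affine, so it suffices to check $a^\top a'=\pm rr'$. These two cases follow from
$$|r-r'|^{p/2}\le|r^{p/2}-r'^{\,p/2}|,\qquad(r+r')^{p/2}\le2^{p/2-1}(r^{p/2}+r'^{\,p/2}).$$

Let $\xi$ and $\xi'$ be independent, each equal to $\widehat x_k-x$ with probability $\mu_k$. Then
$$\min_jF(\widehat x_j)\le\mathbb E\|\xi-\xi'\|^p\le2^{p-2}\cdot2\,\mathbb E\|U(\xi)\|^2=2^{p-1}F(x).$$
Two equally weighted points and their midpoint give equality. ∎

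*Proof of Corollary 1.* By Theorem 1(I)–(II), it suffices to decide when $\kappa_m(\widehat{\mathcal X})=1$ for all configurations. This holds for $p=m=1$ by part (III). It holds for $p=d=1$ because a weighted median on a line can be chosen among the data. It fails for $p>1$, by the two-point example above, which works in any norm.

Finally, let $p=1$ and $m,d\ge2$. By continuity, there are unit vectors $u_1,u_2,u_3$ with sum zero. We use unit weights on three points.

If all distances $\|u_i-u_j\|$ equal 2, take the points $u_1,u_2,u_3$. The sum of distances is 4 at each point and 3 at the origin.

Otherwise, take the points $0,\ u_1,\ u_1+u_2$. The sum is 2 at each point, while at their centroid it is $\frac13\sum_{i<j}\|u_i-u_j\|<2$. In both cases $\kappa_m(\widehat{\mathcal X})>1$. ∎

## Appendix B: Proof of Theorem 3

Take a graph on $[n]$ with independence number $\alpha$, and an integer $\tau$ with $5\le\tau\le n$. For every constant $C>1$, it is NP-hard to distinguish $\alpha\ge\tau$ from $\alpha\le\tau/C$ (Arora et al. 1998).

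Both reductions use $m=n$ items with $b_l=1$ and $h_l=h=1/(\tau-1)$. The observations are $(\widehat x_i,Me_i)$ for $i\in[n]$, with features and $M$ specified below.

**Lemma B.1.**

(i) *If $\tau$ features lie within distance $R$ of a point $x$, and $(\rho/R)^p\le\tau/n$, then $v(\rho)\ge M(\rho/R)^p$.*

(ii) *If a Borel map $g:\mathbb R^d\to[0,1]^n$ satisfies $\Psi(g(x),e_i)\le\lambda D_i(x)$ for all $x$ and $i$, then $v(\rho)\le M\lambda\rho^p+n\rho$.*

*Proof.* For (i), move total mass $(\rho/R)^p$ to $x$, taking equal amounts from these $\tau$ observations. Conditionally on being moved, each of the corresponding items has demand $M$ with probability $1/\tau$, and zero otherwise. Its expected cost is at least $M/\tau$, whatever is ordered. Sum over the $\tau$ items.

For (ii), use the policy $Mg$. The cost is positively homogeneous in $(y,z)$ and 1-Lipschitz in $z$ for the $\ell_1$ norm. Every admissible coupling has $\mathbb E\|Z-\widehat Z\|_1\le n\rho$. ∎

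*Proof of (I).* Fix a small rational $\delta\in(0,1/2)$ and a constant $C\ge2\delta^{-p}$. Put $\rho=1/(2n)$ and $M=(2n)^{\lceil p\rceil}/\delta$, so that $n\rho\le\delta M\rho^p$.

Let the $j$th coordinate of $\widehat x_i\in\mathbb R^n$ be 0 if $j=i$, 2 if $ij$ is an edge, and 1 otherwise. In the $\ell_\infty$ norm, adjacent vertices are at distance 2 and other pairs are at distance 1.

Suppose that $I$ is an independent set of size $\tau$. The point with coordinates $1/2$ on $I$ and $3/2$ elsewhere is at distance $1/2$ from every $\widehat x_i$ with $i\in I$. Lemma B.1(i) gives $v(\rho)\ge2^pM\rho^p$.

Suppose instead that $\alpha\le\tau/C$, so that $h\alpha\le\delta^p$. The set $I(x)=\{j:\|x-\widehat x_j\|<1-\delta\}$ is independent, by the triangle inequality. Let $g(x)$ be its indicator vector. With $r=\|x-\widehat x_i\|$,
$$\Psi(g(x),e_i)\le\begin{cases}0,&r\le\delta,\\ \delta^p,&\delta<r<1-\delta,\\ 1+\delta^p,&r\ge1-\delta.\end{cases}$$
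The first case holds because then $I(x)=\{i\}$. So Lemma B.1(ii) applies with $\lambda=(1+\delta^p)/(1-\delta)^p$, and $v(\rho)\le(\lambda+\delta)M\rho^p$.

The ratio $2^p/(\lambda+\delta)$ of the two bounds exceeds $c$ when $\delta$ is small. ∎

*Proof of (II).* Orient the edges and start from the signed vertex–edge incidence vectors. Append private unit coordinates to each vector until it has exactly $n$ nonzero entries. The resulting features satisfy
$$\|\widehat x_i-\widehat x_j\|^2=2n+2\cdot\mathbf 1\{ij\text{ is an edge}\}\qquad(i\ne j).$$
Put $R=\sqrt{n(1-1/\tau)}$, $\gamma=1/(4n^5)$, $\rho=1/n$ and $M=16n^7$.

The features of an independent set of size $\tau$ lie at distance $R$ from their centroid. So $\alpha\ge\tau$ implies $v(\rho)\ge M\rho/R$. We show that $\alpha<\tau$ implies $v(\rho)\le(1-\gamma/4)M\rho/R$. This inverse-polynomial gap proves the claim.

*Step 1: sums of distances.* Fix $x$ and put $r_i=\|x-\widehat x_i\|$. For a set $I$ of size $s\ge2$, we show
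$$\sum_{i\in I}r_i\ge\sqrt{ns(s-1)},\qquad\text{and}\qquad\sum_{i\in I}r_i\ge(1+\gamma)\tau R\quad\text{if }s=\tau. \tag{11}$$
By continuity, assume that all $r_i>0$. Put $\nu_i=1/r_i$ and $\bar\nu=\sum_I\nu_i$. Let $\varrho_i$ be the distance from $\sqrt n\,e_i$ to the $\nu$-weighted mean of the points $\sqrt n\,e_j$, $j\in I$. The weighted variance identity gives
$$\sum_I\nu_ir_i^2\ge\frac1{\bar\nu}\sum_{i<j\text{ in }I}\nu_i\nu_j\|\widehat x_i-\widehat x_j\|^2=\sum_I\nu_i\varrho_i^2+2E,\qquad E=\frac1{\bar\nu}\sum_{\text{edges }ij\text{ in }I}\nu_i\nu_j .$$
Hence
$$\sum_Ir_i=\frac12\sum_I\Big(\nu_ir_i^2+\frac1{\nu_i}\Big)\ge\sum_I\varrho_i+E\ge\sqrt{ns(s-1)}+E .$$
The last step holds because, by symmetry and convexity, the centroid minimizes the sum of distances to the vertices of a regular simplex. This proves the first inequality in (11).

Now let $s=\tau$. Then $I$ contains an edge, and $\tau R=\sqrt{n\tau(\tau-1)}$. There are three cases.

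- If some $r_j\le\sqrt n/4$ with $j\in I$, the triangle inequality gives $\sum_Ir_i\ge(\tau-1)(\sqrt2-\frac14)\sqrt n\ge1.04\,\tau R$, since $\tau\ge5$.
- If $\sum_Ir_i\ge\tau\sqrt n$, the sum is at least $(1+\frac1{2\tau})\tau R$.
- Otherwise, $\bar\nu\le4\tau/\sqrt n$ and $\nu_i\nu_j\ge1/(\tau^2n)$. So $E\ge1/(4\tau^3\sqrt n)\ge\gamma\tau R$.

Each case gives the second inequality in (11).

*Step 2: a policy.* Let $\lambda=1/((1+\gamma)R)$. Each $\Psi(\cdot,e_i)$ is affine on $[0,1]^n$, so the minimax theorem gives
$$\min_{y\in[0,1]^n}\max_i\{\Psi(y,e_i)-\lambda r_i\}=\max_{\mu\in\Delta([n])}\Big\{\sum_i\min\{\mu_i,h(1-\mu_i)\}-\lambda\sum_i\mu_ir_i\Big\}. \tag{12}$$
The objective on the right is affine on each cell cut from the simplex by the hyperplanes $\mu_i=1/\tau$. It is therefore maximized at a vertex of a cell.

Such a vertex has a support $I$ of some size $s\le\tau$. Of its positive entries, $s-1$ equal $1/\tau$ and the last is at least $1/\tau$. Its objective value is at most
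$$\frac{s-1}{\tau-1}-\frac\lambda\tau\sum_{i\in I}r_i .$$
This is nonpositive for $s=1$, and also for $s=\tau$ by (11). For $1<s<\tau$, it is nonpositive because
$$\frac{\sqrt{ns(s-1)}}{\tau R}=\frac{s-1}{\tau-1}\sqrt{1+\frac{\tau-s}{(s-1)\tau}}\ge(1+\gamma)\frac{s-1}{\tau-1}.$$

Thus (12) is nonpositive for every $x$. Least-norm selection gives a map $g$ as in Lemma B.1(ii). Since $n\le\gamma M/(4R)$,
$$v(\rho)\le\frac{M\rho}{(1+\gamma)R}+n\rho\le\Big(1-\frac\gamma4\Big)\frac{M\rho}R .\qquad∎$$

## Appendix C: Proof of Proposition 2

We construct $A$ so that every $x$ has some $a\in A$ with
$$\|a-\widehat x_k\|\le(1+\varepsilon)\|x-\widehat x_k\|\qquad\text{for all }k. \tag{13}$$
This implies (1) with $\kappa=1+\varepsilon$. The argument adapts the greedy proofs for core-sets and dimension-free Helly theorems (Bădoiu et al. 2002, Adiprasito et al. 2020, Ivanov 2024). Fix a small rational $\eta\in(0,1)$.

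**The case $q>1$.** By uniform convexity (Clarkson 1936), there is $\delta=\delta(q,\eta)>0$, independent of $d$, with the following property. If $\|u\|,\|u'\|\le1$ and $\|u-u'\|\ge\eta$, then $\|(u+u')/2\|\le1-\delta$.

Take $x\notin\widehat{\mathcal X}$ and put $r_k=\|x-\widehat x_k\|$. Let $a_0$ be a nearest observed feature, at distance $r$. Let $R_k$ be the least integer power of $1+\eta$ that is at least $(1+\eta)r_k$. Then $R_k\le(1+3\eta)r_k$.

Given $a_t$, stop if $\|a_t-\widehat x_k\|\le(1+4\eta)r_k$ for all $k$. Otherwise choose a violating index $k_{t+1}$. Let $a_{t+1}$ be the point nearest to $a_0$ in the intersection of closed balls
$$Q_{t+1}=\bigcap_{s=1}^{t+1}B(\widehat x_{k_s},R_{k_s}).$$

Each $Q_t$ contains $B(x,\eta r)$. Hence $L_t=\|a_t-a_0\|$ is nondecreasing and at most $r$. The violation gives $\|a_{t+1}-a_t\|\ge\eta r$. For $t\ge1$, the midpoint of $a_t$ and $a_{t+1}$ lies in $Q_t$, so $L_t\le(1-\delta)L_{t+1}$. Since $L_1\ge\eta r$, the process stops within $T=1+\delta^{-1}\ln(1/\eta)$ steps.

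A violating index satisfies $(1+4\eta)r_k<2r+r_k$, so $r_k<r/(2\eta)$. Consequently, $L=\|a_0-\widehat x_{k_1}\|$ satisfies $r<L<r/\eta$, and every radius used lies in $[\eta L,2L/\eta]$. The final point is thus determined by at most $T+1$ indices and at most $T$ radii. Given the indices, each radius has $O(\eta^{-1}\log(2/\eta))$ possible values.

Enumerate all these descriptions. In each description that arises from some $x$, the intersection contains a ball of radius $\eta^2L$. The ellipsoid method, together with uniform convexity, then locates its nearest point to $a_0$ within distance $\eta^2L\le\eta r$ in polynomial time. Discard the descriptions for which it finds no point. The computed points, together with $\widehat{\mathcal X}$, satisfy (13) with factor $1+5\eta$.

**The case $q=1$.** In each coordinate, the distinct observed values cut out at most $K-1$ bounded intervals. Index all these intervals by $e$, and let $\ell_e$ be their lengths. Let $\phi_e(x)\in[0,1]$ be the fraction of interval $e$ that lies to the left of the corresponding coordinate of $x$. Then $\phi_e(\widehat x_k)\in\{0,1\}$.

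Put $q'=1+\eta$ and define the weighted norm $|u|^{q'}=\sum_e\ell_e|u_e|^{q'}$. Then
$$|\phi(x)-\phi(\widehat x_k)|^{q'}\le\sum_e\ell_e|\phi_e(x)-\phi_e(\widehat x_k)|\le\|x-\widehat x_k\|_1 .$$
This norm is isometric to $\ell_{q'}$, so the first case applies to the points $\phi(\widehat x_k)$. Map each resulting anchor $u$ to the point $a\in\mathbb R^d$ given by
$$a_j=\min_k\widehat x_{kj}+\sum_{e\text{ in coordinate }j}\ell_e\,\chi(u_e),\qquad\chi(t)=\frac{|t|^{q'}}{|t|^{q'}+|1-t|^{q'}} .$$

The denominator is at least $2^{-\eta}$. Hence $|\chi(t)-\beta|\le2^\eta|t-\beta|^{q'}$ for $\beta\in\{0,1\}$. For the anchor $u$ associated with $\phi(x)$, it follows that
$$\|a-\widehat x_k\|_1\le2^\eta|u-\phi(\widehat x_k)|^{q'}\le2^\eta(1+5\eta)^{1+\eta}\|x-\widehat x_k\|_1\qquad\text{for all }k.$$
Computing $\chi$ and $1-\chi$ to relative accuracy $\eta$ costs one more factor $1+\eta$. Taking $\eta$ small gives (13). ∎
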